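# Sharp bounds on the dependence between the sum and max statistics for cross-sectional independence in panels with serial correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher's combined test of cross-sectional independence rests on the asymptotic independence of the sum of the residual correlations and the largest squared correlation. Wang, Liu, Feng and Ma proved this property for symmetric sub-Gaussian errors with a common, sparse and well-conditioned serial covariance, when the number of units $N$ is proportional to the number of periods $T$. We give a finite-sample bound on the dependence that assumes only that the units are independent. For identically distributed units with nonzero residuals, whose sum statistic has mean at most a fixed multiple of its standard deviation, we show that the worst-case dependence has exact order $\min\{1,((N+T)/N^2)^{1/4}\}$. Asymptotic independence therefore holds uniformly over this class, with no moment or mixing condition, if and only if $T=o(N^2)$. As an application, we obtain a Fisher test without tuning parameters that is asymptotically valid for $N=o(T^{3/2})$. It requires linear errors with sub-exponential innovations and a common well-conditioned covariance, but neither symmetry nor sparsity.

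## 1 Introduction

This paper studies the joint null behaviour of two statistics used to detect cross-sectional dependence in a panel regression. The sum of the pairwise residual correlations (Pesaran, 2004; Baltagi, Kao and Peng, 2016) responds to many weak correlations of the same sign. The largest squared correlation responds to a few strong ones. If the two statistics are nearly independent under the null hypothesis, their p-values can be merged by Fisher's rule.

For serially independent data, Li and Xue (2015) and Feng, Jiang, Liu and Xiong (2022) proved results of this kind for sums of squares. Wang, Liu, Feng and Ma (2023), henceforth WLFM, treated the sum of correlations under serial correlation. Their theorem needs light tails, symmetry, a temporal covariance shared by all units, and proportional growth of $N$ and $T$. It leaves out unit roots, long memory, heavy tails, short panels and unit-specific dynamics.

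The existing proofs expand the event that the maximum is large by inclusion–exclusion. They therefore need accurate tail estimates for single correlations, and these require a model for the errors. We avoid tail estimates by using one deterministic fact: at most two units can lower a maximum over pairs by being deleted. There are three contributions.

1. We bound the dependence between the two statistics in finite samples, assuming only that the units are independent (Theorem 2.1).
2. For iid units satisfying a bound on the standardized bias of the sum, we determine the worst-case dependence up to constant factors (Theorem 2.2). It vanishes exactly when $T=o(N^2)$.
3. For linear errors with four moments and well-conditioned, unit-specific covariances, we obtain asymptotic independence for any relative growth of $N$ and $T$ (Theorem 2.3). With a common covariance, sub-exponential innovations and $N=o(T^{3/2})$, we also obtain a feasible Fisher test (Theorem 2.4).

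Section 2 states the results and Section 3 concludes. The proofs are in the Supplementary Material.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_q$ for the Euclidean, Frobenius and $L^q$ norms, and $x\wedge y=\min(x,y)$. The standard normal distribution function is $\Phi$, and $G(y)=\exp\{-e^{-y/2}/\sqrt{8\pi}\}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

## 2 Main results

### 2.1 Problem description

Consider the model
$$y_{it}=x_{it}'\beta_i+\epsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T,$$
with $N\ge3$ and $x_{it}\in\mathbb R^p$. Let $\mathbf x_i$ be the design matrix and $\epsilon_i$ the error vector of unit $i$, and put $\xi_i=(\mathbf x_i,\epsilon_i)$. The null hypothesis is
$$H_0:\ \xi_1,\dots,\xi_N\text{ are independent}.$$
For nonrandom regressors this is independence of the error vectors.

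Let $\mathbf P_i$ project onto the orthogonal complement of the columns of $\mathbf x_i$. The residual vector is $\hat\epsilon_i=\mathbf P_i\epsilon_i$. Put $v_i=\hat\epsilon_i/\|\hat\epsilon_i\|$, with $v_i=0$ if $\hat\epsilon_i=0$, and define
$$\hat\rho_{ij}=v_i'v_j,\qquad Q=\sum_{i<j}\hat\rho_{ij},\qquad S_N=\binom N2^{-1/2}Q,\qquad L_N=\max_{i<j}\hat\rho_{ij}^2 .$$

The usual measure of dependence is
$$\Delta_N^0=\sup_{x,y}\big|\mathbb P(S_N\le x,L_N\le y)-\mathbb P(S_N\le x)\mathbb P(L_N\le y)\big|.$$
Combination tests have curved rejection regions, so we also use
$$\Delta_N=\sup_\psi\big|\mathbb P\{S_N\le\psi(L_N)\}-\mathbb P\{S_N\le\psi(L_N^*)\}\big|.$$
Here $L_N^*$ is a copy of $L_N$ independent of the data, and $\psi$ ranges over Borel maps from $\mathbb R$ to $[-\infty,\infty]$. Taking $\psi$ with values $x$ and $-\infty$ shows that $\Delta_N^0\le\Delta_N\le1$. Neither quantity changes under deterministic centering and positive scaling of the statistics.

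### 2.2 Related works

Under the null hypothesis, WLFM assume that $\epsilon_i=\boldsymbol\Sigma^{1/2}z_i$, where the $z_{it}$ are iid, symmetric and sub-Gaussian. They require the eigenvalues of $\boldsymbol\Sigma$ to be bounded above and below, $\max_j\sum_k|(\boldsymbol\Sigma)_{jk}|^\tau$ to be bounded for some $\tau\in(0,2)$, and $N/T\to\gamma\in(0,\infty)$. Their Theorem 2.4 states that feasible standardizations of $S_N$ and $L_N$ are then asymptotically independent. No rate is given. The account in Feng (2026, Section 4.8.2) retains the eigenvalue bounds.

Jiang and Pham (2025, Theorem 4) prove joint asymptotic independence of the sum, the sum of squares and the maximum when the $v_i$ are uniform on the sphere. The condition $T=o(N^2)$ appears in their Theorem 1, a marginal central limit theorem for one heavy-tailed family. Shi (2026) gives a general non-asymptotic form of the inclusion–exclusion argument, which requires control of the binomial moments of the number of exceedances. Hounyo, Kao and Kim (2026) study the sum of squares in serially correlated Gaussian panels. To our knowledge, the worst case over all error distributions has not been determined before.

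Our proofs borrow several devices. The telescoping identity is that of Chatterjee (2008). Keeping a small witness set inside a random subsample is an idea of Clarkson and Shor (1989). We use the symmetrization of quadratic forms due to Götze (1979), and a weighted version of the double large sieve used by Bentkus and Götze (1997). Comparison with compound Poisson laws is standard in the Littlewood–Offord problem (Eliseeva, Götze and Zaitsev, 2012). Studying a random walk through its image in a Hilbert space is in the spirit of Lee and Peres (2013).

### 2.3 Dependence between the sum and max statistics

Put $m_i=\mathbb Ev_i$, $u_i=v_i-m_i$, $\mathbf V_i=\mathbb Eu_iu_i'$ and $\mathbf V=\sum_i\mathbf V_i$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf V$, and define
$$s^2=\sum_{i<j}\operatorname{tr}(\mathbf V_i\mathbf V_j),\qquad \eta=\max_i\Big\|\sum_{j\ne i}m_j\Big\|,\qquad r=1\wedge\Big\{\sum_{i<j}\mathbb E(u_i'u_j)^4\Big\}^{1/4},$$
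$$\mu=\sqrt{\lambda_1}+\eta+r .$$
These quantities are always finite because $\|v_i\|\le1$. If each $\epsilon_i$ has the same law as $-\epsilon_i$ given $\mathbf x_i$, then $\eta=0$ and, under $H_0$, $s^2=\operatorname{var}(Q)$.

**Theorem 2.1.** *If $H_0$ holds and $s>0$, then*
$$\Delta_N\le C(\mu/s)^{1/2}.\tag{2.1}$$
*In particular, $\Delta_N\le C\{s^{-1/4}+(\eta/s)^{1/2}\}$. Both bounds remain true if $L_N$ is replaced by $\max_{i<j}h_{ij}(\xi_i,\xi_j)$ for any real measurable functions $h_{ij}$.*

For symmetric errors, the single condition $\operatorname{var}(Q)\to\infty$ thus implies asymptotic independence. The units may have different laws, and neither statistic needs a limit distribution. The last assertion covers maxima of weighted, prewhitened or rank correlations.

We next identify the worst case for iid units. For $\kappa\ge1$, let $\mathcal P_{N,T}(\kappa)$ be the set of laws on the unit sphere of $\mathbb R^T$ under which iid $v_1,\dots,v_N$ satisfy
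$$|\mathbb ES_N|\le\kappa\{\operatorname{var}(S_N)\}^{1/2}.\tag{2.2}$$
Condition (2.2) says that the sum statistic is not badly miscentered. Every symmetric law satisfies it. Put
$$\delta_{N,T}=1\wedge\Big(\frac{N+T}{N^2}\Big)^{1/4}.$$

**Theorem 2.2.** *There is an absolute constant $N_0$ such that, for all $\kappa\ge1$, $N\ge N_0$ and $T\ge3$,*
$$c\,\delta_{N,T}\le\sup_{\mathcal P_{N,T}(\kappa)}\Delta_N^0\le\sup_{\mathcal P_{N,T}(\kappa)}\Delta_N\le C_\kappa\,\delta_{N,T}.$$
*Hence, for fixed $\kappa$ and $N\to\infty$, the statistics $S_N$ and $L_N$ are asymptotically independent uniformly over $\mathcal P_{N,T}(\kappa)$ if and only if $T=o(N^2)$.*

For example, take iid units with symmetric errors, nonzero residuals and $T=O(N)$. Then $\Delta_N=O(N^{-1/4})$, whether the errors are stationary, integrated or explosive, and even if they have no finite mean.

**Remark 2.1.** The examples in Section S.1.2 also show that the exponent $1/2$ in (2.1) cannot be increased. They show further that, without (2.2), $\Delta_N^0$ can stay bounded away from zero when $T=3$.

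Symmetry does not move the threshold $T=o(N^2)$. Let $v_i$ be uniform on the $2d$ signed coordinate vectors of $\mathbb R^d$, with $d\asymp N^2$. The events $\{L_N=0\}$ and $\{S_N<0\}$ are disjoint. By the Poisson limit in the birthday problem, both have probability bounded away from zero.

In a linear model no relation between $N$ and $T$ is needed.

**Assumption 1.** The regressors are nonrandom and $p\le T/4$. For a constant $K\ge1$, we have $\epsilon_i=\boldsymbol\Sigma_i^{1/2}z_i$, where the eigenvalues of each $\boldsymbol\Sigma_i$ lie in $[K^{-1},K]$. The $z_{it}$ are mutually independent, with mean zero, variance one and $\mathbb Ez_{it}^4\le K$.

**Theorem 2.3.** *Under Assumption 1, $\Delta_N\le C_K(N\wedge T)^{-1/4}$. If the $z_{it}$ are also symmetric, then $\Delta_N\le C_KN^{-1/4}$.*

With the regressors held fixed, as in their proofs, the null model of WLFM satisfies Assumption 1. Their Theorem 2.4 then follows from Theorem 2.3, their marginal limit and consistency results, and Slutsky's lemma.

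### 2.4 Fisher's combined probability test

Let $P_S=\pi_S(S_N)$ and $P_L=\pi_L(L_N)$, where $\pi_S,\pi_L$ are deterministic Borel maps into $[0,1]$ and $\pi_S$ is continuous and nonincreasing. Let $e_S$ and $e_L$ be the Kolmogorov distances of $P_S$ and $P_L$ from the uniform law. Put $T_C=-2\log P_S-2\log P_L$.

**Corollary 2.1.** *We have $\sup_x|\mathbb P(T_C\le x)-\mathbb P(\chi_4^2\le x)|\le e_S+e_L+\Delta_N$.*

Whenever one of the bounds above tends to zero, it therefore suffices to calibrate the two tests separately. We now do so in one model. Define
$$\hat\sigma^2=\binom N2^{-1}\sum_{i<j}\hat\rho_{ij}^2,\qquad \hat S=S_N/\hat\sigma,\qquad \hat L=L_N/\hat\sigma^2-4\log N+\log\log N .$$

**Theorem 2.4.** *Let Assumption 1 hold with $\boldsymbol\Sigma_i=\boldsymbol\Sigma$, fixed $p$ and $K$, and $\mathbb E\exp(|z_{it}|/K)\le2$. Let $N\to\infty$. Suppose that $N=o(T^{3/2})$, or that the $z_{it}$ are symmetric and $N$ is bounded by a fixed power of $T$. Then $\mathbb P(\hat S\le x,\hat L\le y)\to\Phi(x)G(y)$ for all $x,y$, and*
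$$-2\log\{1-\Phi(\hat S)\}-2\log\{1-G(\hat L)\}\to\chi_4^2\quad\text{in distribution}.$$

The scalar $\hat\sigma^2$ replaces the thresholded $T\times T$ covariance estimator of WLFM. This is why no sparsity condition or tuning constant is needed.

## 3 Conclusion

Near-independence of the sum and max statistics needs much less than their usual limit laws do. For iid units satisfying (2.2), the worst-case dependence has order $N^{-1/4}$ when $T\le N$. It has order $T^{1/4}N^{-1/2}$ when $N\le T\le N^2$, and order one beyond that.

Theorems 2.1 and 2.2 do not supply marginal critical values, which still require a model. We also do not claim that the rates are optimal in smaller classes, such as symmetric laws or the model of Assumption 1.

# Supplementary Material

Section S.1 proves the results of Section 2 from three lemmas. Section S.2 proves the lemmas.

## S.1 Proofs of the theorems

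Let $(\xi_i^*)$ be an independent copy of $(\xi_i)$, with normalized residuals $v_i^*$, and put $w_i=v_i-v_i^*$. Then $w_i$ is symmetric, $\|w_i\|\le2$ and $\mathbb Ew_iw_i'=2\mathbf V_i$. For a set $A$ of units, let $\nu_A$ be the sum of the laws of $w_i$ over $i\in A$.

For $t>0$ and a finite symmetric measure $\nu$, put
$$Y_\nu(x)=\int\{1-\cos(tx'w)\}\,\nu(dw).$$
Let $\Pi_\nu$ be a compound Poisson vector with Lévy measure $\nu$, so that $\mathbb Ee^{\mathrm itx'\Pi_\nu}=e^{-Y_\nu(x)}$. For independent $\Pi_\nu$ and $\Pi_{\tilde\nu}$, define
$$g_t(\nu,\tilde\nu)=\mathbb Ee^{\mathrm it\Pi_\nu'\Pi_{\tilde\nu}}=\mathbb Ee^{-Y_\nu(\Pi_{\tilde\nu})}=\mathbb Ee^{-Y_{\tilde\nu}(\Pi_\nu)}.$$
This number lies in $(0,1]$ and is nonincreasing in each measure.

Independently of the data and of the other units, place each unit in $I$ with probability $1/6$, in $J$ with probability $1/6$, and otherwise in neither. Write $g_t=g_t(\nu_I,\nu_J/2)$, which is random only through $(I,J)$. The three lemmas assume $H_0$ and $s>0$.

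**Lemma S.1.** *For every $h\ge\mu$, and every maximum over pairs as in Theorem 2.1,*
$$\Delta_N\le Ch\int_0^{1/(4h)}\mathbb E\sqrt{g_t}\,dt .$$

**Lemma S.2.** *For $0<t\le1/(4\mu)$, we have $\mathbb E\sqrt{g_t}\le C(ts)^{-1/2}$.*

**Lemma S.3.** *Suppose that the $v_i$ are iid, $T\ge3$, $s\ge1$ and $0<t\le s^{-1/2}$. On the event $|I|\wedge|J|\ge N/12$,*
$$g_t\le C\det(\mathbf I_T+ct^2\mathbf V^2)^{-1/2}+C/s .$$

We also use the orthogonal decomposition
$$Q=\mathbb EQ+\sum_iu_i'\sum_{j\ne i}m_j+\sum_{i<j}u_i'u_j,\tag{S.1}$$
whose last term has variance $s^2$. For iid units,
$$\operatorname{tr}(\mathbf V^2)=\frac{2N}{N-1}s^2\in[2s^2,3s^2],\qquad\text{and so}\qquad\lambda_1\le2s.\tag{S.2}$$

### S.1.1 Proof of Theorem 2.1

Lemma S.1 with $h=\mu$ and Lemma S.2 give (2.1).

For the second bound we may assume $s\ge1$. The matrix $\sum_iu_iu_i'$ has the same largest eigenvalue as the Gram matrix $(u_i'u_j)$, whose diagonal entries are at most 4. By Jensen's inequality,
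$$\lambda_1\le4+\mathbb E\Big\{\sum_{i\ne j}(u_i'u_j)^2\Big\}^{1/2}\le4+\sqrt2\,s .$$
Hence $\mu\le C\sqrt s+\eta$, and the bound follows from (2.1). $\square$

### S.1.2 Proof of Theorem 2.2

*Step 1: the upper bound.* Put $b=N/\sqrt T$, so that $\delta_{N,T}\asymp1\wedge(N^{-1/4}+b^{-1/2})$. We may assume $b\ge4$.

Here $\eta=(N-1)\|m_1\|$ and $\mathbb EQ=\binom N2\|m_1\|^2\ge\eta^2/2$. By (S.1) and (S.2), $\operatorname{var}(Q)\le s^2+2s\eta^2$. Condition (2.2) gives $\eta^4\le4\kappa^2(s^2+2s\eta^2)$, and therefore $\eta^2\le9\kappa^2s$.

If $s\ge N/(26\kappa^2)$, Theorem 2.1 gives $\Delta_N\le C_\kappa N^{-1/4}$. Otherwise,
$$\sum_{k\ge3}\lambda_k\ge N-N\|m_1\|^2-2\lambda_1\ge N-\eta^2-4s\ge N/2 .$$
The Cauchy–Schwarz inequality yields $\sum_{k\ge3}\lambda_k^2\ge b^2/4$. By (S.2), $s\ge b/4\ge1$. Keeping the first and third elementary symmetric polynomials in the expansion of the determinant, we get
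$$\det(\mathbf I_T+ct^2\mathbf V^2)\ge ct^2\sum_k\lambda_k^2+\frac{c^3t^6}6\Big(\sum_k\lambda_k^2\Big)\Big(\sum_{k\ge3}\lambda_k^2\Big)^2\ge c'(ts)^2(1+tb)^4 .$$

Take $h=6\kappa\sqrt s\ge\mu$. By Chebyshev's inequality, the event in Lemma S.3 fails with probability at most $C/N$. Lemmas S.1 and S.3 now give
$$\Delta_N\le C_\kappa\int_0^\infty\frac{dt}{\sqrt t\,(1+tb)}+\frac C{\sqrt s}+\frac CN\le C_\kappa b^{-1/2}+\frac CN .$$

*Step 2: a family of laws.* Fix a unit vector $e$. Let $\zeta_i$ be iid symmetric unit vectors with no atoms, lying in a $d$-dimensional subspace orthogonal to $e$. For $0<a\le N/2$ put $\varepsilon=a/N$. Mark each unit independently with probability $1/N$, and set
$$v_i=e\ \text{ if $i$ is marked},\qquad v_i=\varepsilon e+\sqrt{1-\varepsilon^2}\,\zeta_i\ \text{ otherwise}.$$
Let $M$ be the number of marked units. Almost surely, $L_N=1$ if and only if $M\ge2$. Both $\mathbb P(M=0)$ and $\mathbb P(M\ge2)$ are at least $1/4$. Letting $y\uparrow1$ in the definition of $\Delta_N^0$ gives
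$$\Delta_N^0\ge\sup_x\big|\operatorname{cov}(1\{Q\le x\},1\{M\ge2\})\big|.\tag{S.3}$$

From now on put $b=N/\sqrt d$. For $N\ge10$,
$$s^2\ge\binom N2\frac{(1-1/N)^2(1-\varepsilon^2)^2}{d}\ge\frac{b^2}5,\qquad 0\le\mathbb EQ\le\frac{(1+a)^2}2 .$$
If $a=\sqrt b/2$ and $b\ge25$, then $\mathbb EQ\le b/4<s$. Condition (2.2) then holds strictly with $\kappa=1$.

*Step 3: the lower bound $cN^{-1/4}$.* Take $d=2$ and $\zeta_i=\chi_i(\cos\vartheta_i,\sin\vartheta_i)$. Here the $\chi_i$ are fair signs, the $\vartheta_i$ are uniform on $[0,1/N]$, and all are independent. Then $\|\sum_i\zeta_i\|\le|\sum_i\chi_i|+1$.

Since $\|\sum_iv_i\|^2=N+2Q$, the event $F=\{\|\sum_iv_i\|^2\le a^2+a\}$ has the form $\{Q\le x\}$. If $M\ge2$, then $e'\sum_iv_i=a+M(1-\varepsilon)\ge a+1$, so $F$ fails. If $M=0$ and $|\sum_i\chi_i|\le\sqrt a-1$, then $F$ holds. By (S.3) and the de Moivre–Laplace local limit theorem,
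$$\Delta_N^0\ge\mathbb P(F)\mathbb P(M\ge2)\ge c\sqrt{a/N}\qquad(4\le a\le N/2).$$
The choice $a=\sqrt b/2\asymp\sqrt N$ proves the lower bound for $T\le N$.

For $\sqrt N\le a\le N/2$ we have $\mu/s\le Ca/N$, so $\Delta_N^0\ge c(\mu/s)^{1/2}$. For $a=N/2$ we have $\Delta_N^0\ge c$. This proves the first two claims of Remark 2.1.

*Step 4: the lower bound for $T>N$.* Let $b_0\ge25$ be an absolute constant to be chosen, and let $N\ge b_0^2$. Take $d=(T-1)\wedge\lfloor N^2/b_0^2\rfloor$, so that $d\ge N$ and $b\ge b_0$. Let $\zeta_i$ be uniform on the unit sphere of the subspace, and let $a=\sqrt b/2$. The variable
$$Q_0=\binom N2\varepsilon^2+(1-\varepsilon^2)\sum_{i<j}\zeta_i'\zeta_j$$
is independent of $M$ and satisfies $\mathbb EQ_0^2\le b^2$. We have $Q=Q_0+aM+R$, where
$$R=\binom M2(1-\varepsilon^2)-M^2\varepsilon-M(N-M)\varepsilon^2-(1-\varepsilon^2)\sum_{i<j:\ i\text{ or }j\text{ marked}}\zeta_i'\zeta_j .$$
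Given the marks, the last sum has second moment at most $MN/d\le M$. Also $N\varepsilon^2\le1$. Hence $\mathbb E|R|\le C$.

Let $f=\arctan$. By Taylor's formula,
$$\big|f(Q/b)-f(Q_0/b)-f'(Q_0/b)aM/b\big|\le(|R|+M^2)/b .$$
Jensen's inequality gives $\mathbb Ef'(Q_0/b)\ge1/2$. Since $\mathbb EM=1$, we have $\operatorname{cov}(M,1\{M\ge2\})=\mathbb P(M=0)\ge1/4$. Integrating (S.3) against $f'$, we obtain
$$\pi\Delta_N^0\ge\operatorname{cov}\big(f(Q/b),1\{M\ge2\}\big)\ge\frac1{16\sqrt b}-\frac Cb\ge\frac1{32\sqrt b},$$
provided $b_0$ is large enough. Finally, $b^{-1/2}=d^{1/4}N^{-1/2}\ge c\,\delta_{N,T}$. $\square$

These laws occur in the regression model. For a common design of rank $p$, take $\epsilon_i=v_i$ inside the residual space, with $T-p$ in the role of $T$. To center the errors, replace $\epsilon_i$ by $-(1-\alpha)m_1/\alpha$ with probability $\alpha$. The law of $(v_1,\dots,v_N)$ changes by at most $N\alpha$ in total variation. For small $\alpha$, this preserves the lower bounds and the strict inequality in (2.2).

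### S.1.3 Proof of Theorem 2.3

Constants here depend on $K$. Put $\boldsymbol\Omega_i=\mathbf P_i\boldsymbol\Sigma_i\mathbf P_i$ and $\tau_i=\operatorname{tr}\boldsymbol\Omega_i\asymp T$. The fourth-moment bound gives $\operatorname{var}(\|\hat\epsilon_i\|^2)\le CT$, and $\mathbb E(a'\hat\epsilon_i)^4\le C$ for unit vectors $a$. The event $B_i=\{\|\hat\epsilon_i\|^2<\tau_i/2\}$ has probability at most $C/T$. Hence
$$\mathbb E(a'v_i)^2\le C/T,\qquad\mathbb E\{(a'v_i)^4;B_i^c\}\le C/T^2 .$$
Splitting over $B_i^c$, $B_j^c$ and $B_i\cap B_j$ gives $\mathbb E\hat\rho_{ij}^4\le C/T^2$.

Since $\mathbb E\hat\epsilon_i=0$, we have $a'm_i=\mathbb E\{a'v_i(1-\|\hat\epsilon_i\|/\sqrt{\tau_i})\}$. The second factor has second moment at most $\operatorname{var}(\|\hat\epsilon_i\|^2)/\tau_i^2\le C/T$. By the Cauchy–Schwarz and Jensen inequalities,
$$\|m_i\|\le C/T,\qquad\lambda_{\max}(\mathbf V_i)\le C/T,\qquad\mathbb E(u_i'u_j)^4\le C/T^2.\tag{S.4}$$

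It remains to bound $s$ from below. The variable $X=\hat\epsilon_i'\hat\epsilon_j$ satisfies
$$\mathbb EX^2=\operatorname{tr}(\boldsymbol\Omega_i\boldsymbol\Omega_j)\ge K^{-2}(T-2p),\qquad\mathbb EX^4\le CT^2 .$$
Hölder's inequality gives $\mathbb E|X|\ge c\sqrt T$. Since $(\mathbb E|X|)^2\le\tau_i\tau_j\mathbb E\hat\rho_{ij}^2$, we get $\mathbb E\hat\rho_{ij}^2\ge c/T$. By (S.4),
$$\operatorname{tr}(\mathbf V_i\mathbf V_j)=\mathbb E\hat\rho_{ij}^2-m_i'\mathbf V_jm_i-m_j'\mathbf V_im_j-(m_i'm_j)^2=\mathbb E\hat\rho_{ij}^2+O(T^{-3}).\tag{S.5}$$
Thus $s\ge cN/\sqrt T$ for $T$ above a constant. For smaller $T$ the first claim is trivial. Also $\sqrt{\lambda_1}+r\le C\sqrt{N/T}$ and $\eta\le CN/T$. Therefore $\mu/s\le C(N^{-1/2}+T^{-1/2})$, and (2.1) applies.

Under symmetry $m_i=0$. The lower bound on $s$ then holds for every $T$, and $\mu/s\le CN^{-1/2}$. $\square$

### S.1.4 Proof of Corollary 2.1

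The event $\{P_SP_L\ge e^{-x/2}\}$ has the form $\{S_N\le\psi(L_N)\}$. Replacing $L_N$ by $L_N^*$ changes its probability by at most $\Delta_N$. The two p-values are then independent. Conditioning on one of them, we replace the other by a uniform variable. The two replacements cost at most $e_S$ and $e_L$. For independent uniform p-values, $T_C$ is $\chi_4^2$. $\square$

### S.1.5 Proof of Theorem 2.4

Constants here depend on $K$ and $p$. We use Whittle's (1960) inequalities: if $z$ has independent standardized coordinates with bounded moments of order $2q$, where $q\ge2$, then $\|a'z\|_q\le C_q\|a\|$ and $\|z'\mathbf Az-\operatorname{tr}\mathbf A\|_q\le C_q\|\mathbf A\|_{\rm F}$.

*Step 1: normalization.* Put $\sigma=\|\boldsymbol\Sigma\|_{\rm F}/\operatorname{tr}\boldsymbol\Sigma\asymp T^{-1/2}$ and $X_{ij}=z_i'\boldsymbol\Sigma z_j/\|\boldsymbol\Sigma\|_{\rm F}$. The matrix $\mathbf P_i\mathbf P_j-\mathbf I_T$ has bounded norm and rank at most $2p$. Hence, for each fixed $q$,
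$$\|\hat\epsilon_i'\hat\epsilon_j-\epsilon_i'\epsilon_j\|_q\le C_q,\qquad\big\|\,\|\hat\epsilon_i\|^2/\operatorname{tr}\boldsymbol\Sigma-1\big\|_q\le C_qT^{-1/2}.$$
Apply Hölder's inequality on the event that $\|\hat\epsilon_i\|^2$ and $\|\hat\epsilon_j\|^2$ both exceed $\operatorname{tr}\boldsymbol\Sigma/2$. The complement has probability $O(T^{-k})$ for every $k$, and $|\hat\rho_{ij}|\le1$ there. This gives $\|\hat\rho_{ij}/\sigma-X_{ij}\|_q\le C_qT^{-1/2}$.

Now $N$ is bounded by a power of $T$, $\mathbb EX_{ij}^2=1$, and correlations of disjoint pairs are independent. It follows that
$$\max_{i<j}|\hat\rho_{ij}/\sigma-X_{ij}|=O_{\mathbb P}(T^{-1/3}),\qquad\hat\sigma^2/\sigma^2=1+O_{\mathbb P}(T^{-1/2}+N^{-1/2}).\tag{S.6}$$
By (S.5), also $s^2\sim\binom N2\sigma^2$.

*Step 2: the sum.* By (S.4), the first term in (S.1) is $O(N^2/T^2)$ and the second has variance $O(N^3/T^3)$. Both terms are $o_{\mathbb P}(s)$ if $N=o(T^{3/2})$, and both vanish under symmetry.

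Let $W=\sum_{i<j}u_i'u_j$. By de Jong (1987, Theorem 2.1), such a degenerate sum satisfies $W/s\to\mathcal N(0,1)$ if $\max_i\sum_{j\ne i}\mathbb E(u_i'u_j)^2=o(s^2)$ and $\mathbb EW^4/s^4\to3$. The first condition follows from (S.4).

In the expansion of $\mathbb EW^4$, terms with an index occurring only once vanish. Terms on at most three indices contribute $O(N^3/T^2)$. Four-cycles contribute $O(N^4/T^3)$, because $|\operatorname{tr}(\mathbf V_i\mathbf V_j\mathbf V_k\mathbf V_l)|\le C/T^3$. Two disjoint doubled pairs contribute $3s^4\{1+O(1/N)\}$. Since $s^4\asymp N^4/T^2$, the second condition holds. Thus $S_N/\sigma\to\mathcal N(0,1)$.

*Step 3: the maximum.* We use Cramér's theorem under Bernstein's condition (Saulis and Statulevičius, 1991, Chapter 3). Let $U_t$ be independent and centered, with $\sum_t\mathbb EU_t^2=1$ and $|\mathbb EU_t^k|\le k!\,\alpha^{k-2}\mathbb EU_t^2$ for $k\ge3$. As $\alpha\to0$, we have $\mathbb P(\sum_tU_t>x)\sim1-\Phi(x)$ uniformly for $0\le x=o(\alpha^{-1/3})$.

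Put $a_j=\boldsymbol\Sigma z_j/\|\boldsymbol\Sigma\|_{\rm F}$. By Whittle's inequalities, outside an event of probability $o(N^{-4})$, we have $|\|a_j\|^2-1|\le T^{-1/3}$ and every coordinate of $a_j$ is at most $T^{-1/3}$ in modulus. Let $y_N=4\log N-\log\log N+y$. Uniformly over such $z_j$, Cramér's theorem with $\alpha=CT^{-1/3}$ gives
$$\mathbb P(X_{ij}^2>y_N\mid z_j)\sim2\{1-\Phi(\sqrt{y_N})\}\sim N^{-2}e^{-y/2}/\sqrt{2\pi}.$$

The expected number $\Lambda$ of exceedances therefore tends to $e^{-y/2}/\sqrt{8\pi}$. Two exceedances sharing unit $j$ are independent given $z_j$, so their joint probability is $O(N^{-4})$. Theorem 1 of Arratia, Goldstein and Gordon (1989) bounds $|\mathbb P(\max X_{ij}^2\le y_N)-e^{-\Lambda}|$ by the sum, over overlapping pairs, of these joint probabilities and of the products of the marginal probabilities. That sum is $O(1/N)$. By (S.6), $L_N/\sigma^2-4\log N+\log\log N$ has limit law $G$.

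Theorem 2.3 joins the two limits. Finally, (S.6) allows us to replace $\sigma$ by $\hat\sigma$, and the continuous mapping theorem gives the $\chi_4^2$ limit. $\square$

## S.2 Proofs of the lemmas

### S.2.1 Proof of Lemma S.1

*Step 1: telescoping.* We may use $Q$ in place of $S_N$. Let $\xi^{(i)}=(\xi_1^*,\dots,\xi_{i-1}^*,\xi_i,\dots,\xi_N)$. Let $\ell_i$ be the maximum computed from $\xi^{(i)}$, and let $\ell_i^-$ be that maximum with unit $i$ deleted. Let $Q^{(i)}$ be $Q$ with only $\xi_i$ replaced by $\xi_i^*$, and put
$$d_i(l)=1\{Q\le\psi(l)\}-1\{Q^{(i)}\le\psi(l)\}.$$

Telescope from $\xi^{(1)}=\xi$ to $\xi^{(N+1)}=\xi^*$. In the subtracted term of the $i$th difference, exchange $\xi_i$ and $\xi_i^*$. This gives
$$D:=\mathbb P\{Q\le\psi(L_N)\}-\mathbb P\{Q\le\psi(L_N^*)\}=\sum_i\mathbb Ed_i(\ell_i).$$
The same exchange shows that $\mathbb Ed_i(\ell_i^-)=0$. Subtract these zero terms, and note that $d_i(l)\ne0$ implies $|Q-\psi(l)|\le|Q-Q^{(i)}|$. We obtain
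$$|D|\le\sum_i\ \sum_{l\in\{\ell_i,\ell_i^-\}}\mathbb P\big(\ell_i>\ell_i^-,\ |Q-\psi(l)|\le|Q-Q^{(i)}|\big),\tag{S.7}$$
where the inner sum has one term for each of the two random variables. Moreover,
$$|Q-Q^{(i)}|\le2\eta+\Big|\sum_{k\ne i}w_i'u_k\Big|.$$

*Step 2: a random partition.* Assign the units independently and uniformly to three sets $A_1,A_2,A_3$, independently of $(\xi,\xi^*)$. Let $\bar\ell_i$ and $\bar\ell_i^-$ be the versions of $\ell_i$ and $\ell_i^-$ that use only pairs inside $A_1$. Define
$$E_i=\{i\in A_1,\ |A_1|\ge3,\ \bar\ell_i>\bar\ell_i^-\},$$
$$H_i=2\eta+3\max_{k\in A_1\setminus\{i\}}|w_i'u_k|+3\Big|\sum_{k\in A_2}w_i'u_k\Big|.$$

Fix data with $\ell_i>\ell_i^-$. Take a pair attaining $\ell_i$, which must contain $i$, and a pair attaining $\ell_i^-$. Their union $W$ has three or four elements, so $W\subset A_1$ with probability at least $3^{-4}$.

The sum $\sum_{k\notin W}w_i'u_k$ splits into three exchangeable parts, one for each set. With probability at least $1/3$, the part in $A_2$ has at least one third of the modulus of the whole. This event is independent of $\{W\subset A_1\}$.

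When both events occur, $E_i$ holds, $\bar\ell_i=\ell_i$, $\bar\ell_i^-=\ell_i^-$ and $|Q-Q^{(i)}|\le H_i$. Hence (S.7) gives
$$|D|\le3^5\sum_i\ \sum_{l\in\{\bar\ell_i,\bar\ell_i^-\}}\mathbb P\big(E_i,\ |Q-\psi(l)|\le H_i\big).\tag{S.8}$$

*Step 3: summing over units.* Fix the partition. Let $\omega(A_3)$ be the supremum of $\mathbb P(|Q-x|\le h)$ over all $x$ and all frozen values of the $v_k$, $k\notin A_3$. The event $E_i$, and on that event the variables $l$ and $H_i$, do not involve $(\xi_k)_{k\in A_3}$. Covering an interval of half-length $H_i$ by intervals of half-length $h$, we bound each probability in (S.8) by
$$\omega(A_3)\,\mathbb E\{1_{E_i}(1+H_i/h)\}.$$

Each $\xi^{(i)}$ has the law of $\xi$. A unit whose deletion lowers the maximum belongs to every maximizing pair. Therefore $\sum_i\mathbb P(E_i)\le2$.

Given $\xi^*$ and the units in $A_1$, the sum over $A_2$ in $H_i$ is centered and has variance at most $4\lambda_1$ for $i\in A_1$. Next, $|w_i'u_k|\le4$, and Hölder's inequality gives
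$$\sum_i\mathbb E\Big(1_{E_i}\max_{k\ne i}|w_i'u_k|\Big)\le8\wedge\Big[2^{3/4}\Big\{\sum_{i\ne k}\mathbb E(w_i'u_k)^4\Big\}^{1/4}\Big]\le8r .$$
It follows that $\sum_i\mathbb E(1_{E_i}H_i)\le4\eta+24r+12\sqrt{\lambda_1}\le24h$. Averaging over the partition, we get $\Delta_N\le C\,\mathbb E\omega(A_3)$.

*Step 4: characteristic functions.* Split $A_3$ into $I$ and $J$ by fair coins, and freeze the other units. Then $Q=U_I'U_J+f_I+f_J$. Here $U_A=\sum_{k\in A}v_k$, and $f_A$ depends only on the units in $A$. Let $\varphi$ be the resulting characteristic function of $Q$, and let $\varphi_k$ be that of $v_k$. Put $\tilde U=\sum_{j\in I}w_j$.

The Cauchy–Schwarz inequality in the units of $J$ gives
$$|\varphi(t)|^2\le\mathbb E_J\big|\mathbb E_Ie^{\mathrm it(U_I'U_J+f_I)}\big|^2\le\mathbb E\prod_{k\in J}|\varphi_k(t\tilde U)| .$$
We have $x\le e^{-(1-x^2)/2}$ on $[0,1]$, and $1-|\varphi_k(tx)|^2=\mathbb E\{1-\cos(tx'w_k)\}$. With an independent $\Pi=\Pi_{\nu_J/2}$, it follows that
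$$|\varphi(t)|^2\le\mathbb Ee^{-Y_{\nu_J/2}(\tilde U)}=\mathbb Ee^{\mathrm it\tilde U'\Pi}=\mathbb E\prod_{j\in I}|\varphi_j(t\Pi)|^2\le\mathbb Ee^{-Y_{\nu_I}(\Pi)}=g_t .$$
The right side does not depend on the frozen values.

Esseen's inequality (Petrov, 1995, Lemma 1.16) states that a variable with characteristic function $\varphi$ falls in any interval of length $2h$ with probability at most $Ch\int_0^{1/(4h)}|\varphi(t)|\,dt$. Applying it to $\omega(A_3)$ and averaging over $(I,J)$ completes the proof. $\square$

### S.2.2 Proof of Lemma S.2

We may assume $ts\ge1$. For every set $A$ of units and $\|x\|\le2$,
$$Y_{\nu_A}(x)\le t^2x'\mathbf Vx\le4t^2\lambda_1\le1/4.\tag{S.9}$$

*Step 1: fixed $I$ and $J$.* Put $\nu=\nu_I$, $\tilde\nu=\nu_J/2$ and $\Lambda^2=\int Y_\nu\,d\tilde\nu=\int Y_{\tilde\nu}\,d\nu$. We show that
$$g_t\le48/\Lambda.\tag{S.10}$$

View $L^2(\nu;\mathbb C)$ as a real Hilbert space, and let $B(x)$ be the function $y\mapsto e^{\mathrm itx'y}-1$. Then $\|B(x)\|^2=2Y_\nu(x)$. Consider the increments $\delta_w=B(x+w)-B(x)$ for $\|w\|\le2$. By (S.9) and the symmetry of $\tilde\nu$,
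$$\|\delta_w\|^2=2Y_\nu(w)\le1,\qquad\Big\|\int\delta_w\,\tilde\nu(dw)\Big\|^2=\int Y_{\tilde\nu}^2\,d\nu\le\Lambda^2 .$$

The function $\Psi(z)=(1+\|z\|^2)^{1/2}$ has gradient of norm at most one. Its Hessian is at least $\Psi^{-3}$ times the identity. On the segment from $B(x)$ to $B(x+w)$ we have $\Psi\le2\Psi(B(x))$. Put $F=\Psi\circ B$. Taylor's formula gives
$$\int\{F(x+w)-F(x)\}\,\tilde\nu(dw)\ge-\Lambda+\frac{\Lambda^2}{8F(x)^3}\ge-\Lambda+\frac{\Lambda^2}{16}e^{-Y_\nu(x)},$$
where we used $(1+2y)^{3/2}\le2e^y$ for $y\ge0$.

The left side is the generator of the compound Poisson process with Lévy measure $\tilde\nu$, applied to the bounded function $F$. Dynkin's formula over the time interval $[0,1]$ yields
$$\frac{\Lambda^2}{16}\int_0^1g_t(\nu,\tau\tilde\nu)\,d\tau\le\Lambda+\mathbb EF(\Pi_{\tilde\nu})-1\le\Lambda+\Big\{2\int(1-e^{-Y_{\tilde\nu}})\,d\nu\Big\}^{1/2}\le3\Lambda .$$
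The integrand on the left is at least $g_t$, which proves (S.10).

*Step 2: averaging.* Put $a_{jk}=\mathbb E\{1-\cos(tw_j'w_k)\}$ and $a=\sum_{j<k}a_{jk}$. Note that $\sum_{j<k}\mathbb E(w_j'w_k)^2=4s^2$.

If $r=1$, then $|tw_j'w_k|\le1$, and $1-\cos y\ge y^2/4$ gives $a\ge t^2s^2$. If $r<1$, we use $1-\cos y\ge y^2/2-y^4/24$ and $\mathbb E(w_j'w_k)^4\le4^4\mathbb E(u_j'u_k)^4$. These give
$$a\ge2t^2s^2-(4tr)^4/24\ge t^2s^2 .$$

The variable $\Lambda^2=\frac12\sum_{j\in I,k\in J}a_{jk}$ has mean $a/36$. Reassigning unit $j$ changes it by at most $\sum_{k\ne j}a_{jk}$, which is at most $1/4$ by (S.9). The Efron–Stein inequality gives
$$\operatorname{var}(\Lambda^2)\le\sum_j\Big(\sum_{k\ne j}a_{jk}\Big)^2\le a/2 .$$
Thus $\mathbb P(\Lambda^2<a/72)\le C/a$. By (S.10) and $g_t\le1$, we conclude that $\mathbb E\sqrt{g_t}\le Ca^{-1/4}+C/a\le C(ts)^{-1/2}$. $\square$

### S.2.3 Proof of Lemma S.3

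Put $\theta=1\wedge\{s^{-1/6}/(t^2\lambda_3)\}$, with $\theta=1$ if $\lambda_3=0$. Let $\nu$ be $\theta N/48$ times the law of $w_1$, and define
$$\boldsymbol\Gamma=\int ww'\,\nu(dw)=\theta\mathbf V/24,\qquad q(x)=t^2x'\boldsymbol\Gamma x/4 .$$
Let $X,\tilde X$ be iid, with either the law of $\Pi_\nu$ or the law $\mathcal N(0,\boldsymbol\Gamma/4)$. We first prove that
$$\mathbb Ee^{-Y_\nu(X-\tilde X)}\le C\,\mathbb Ee^{-q(X)}+C/s.\tag{S.11}$$

For $\|a\|\le2$, the odd cumulants of $a'X$ vanish, and its cumulant of order $2k$ lies in $[0,16^{k-1}a'\boldsymbol\Gamma a]$. Hence
$$\mathbb E(a'X)^{2k}\le C_k\,a'\boldsymbol\Gamma a\,(1+a'\boldsymbol\Gamma a)^{k-1}.\tag{S.12}$$

*Step 1: localization.* Let $\mathbf H$ project onto two leading eigenvectors of $\mathbf V$, and identify its range with $\mathbb R^2$. For $l\in\mathbb Z^2$, let $B_l=\{x:4t\mathbf Hx\in l+[0,1)^2\}$. Put $\omega(x)=1+\|t\mathbf Hx\|^4$. By (S.2) we have $t^2(1+\lambda_1)\le3$, so (S.12) gives $\mathbb E\omega(X)^2\le C$.

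For an independent $\Pi=\Pi_\nu$, the left side of (S.11) equals
$$\mathbb E_\Pi\Big|\sum_l\mathbb E_X\big(e^{\mathrm itX'\Pi};X\in B_l\big)\Big|^2 .$$
Apply the Cauchy–Schwarz inequality with the weights $1+\|l\|^4$, whose reciprocals are summable. This bounds the display by
$$C\sum_l(1+\|l\|^4)\,\mathbb E\{e^{-Y_\nu(X-\tilde X)};X,\tilde X\in B_l\}\le C\,\mathbb E\{\omega(X)e^{-Y_\nu(X-\tilde X)};A\},\tag{S.13}$$
where $A=\{\|t\mathbf H(X-\tilde X)\|\le1/2\}$.

*Step 2: replacing the cosine.* For $\|w\|\le2$, put $y=tw'(X-\tilde X)$ and $y_\perp=tw'(\mathbf I_T-\mathbf H)(X-\tilde X)$. On $A$ we have $|y-y_\perp|\le1$, and therefore
$$1-\cos y\ge y^2/4-y_\perp^{38}.$$
Indeed, $1-\cos y\ge y^2/4$ for $|y|\le2$, while $|y|>2$ implies $|y_\perp|\ge|y|/2>1$.

Put $R=\int y_\perp^{38}\,\nu(dw)$. On $A$ we have $Y_\nu(X-\tilde X)\ge\max\{q(X-\tilde X)-R,0\}$, and so
$$e^{-Y_\nu(X-\tilde X)}\le e^{-q(X-\tilde X)}+(R\wedge1).$$
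For $a=(\mathbf I_T-\mathbf H)w$ we have $a'\boldsymbol\Gamma a\le(w'\boldsymbol\Gamma w)\wedge(\theta\lambda_3)$. By (S.12) with $k=19$,
$$\mathbb ER\le Ct^2\operatorname{tr}(\boldsymbol\Gamma^2)\{t^2(1+\theta\lambda_3)\}^{18}\le Cs\cdot s^{-3}=Cs^{-2}.$$
The Cauchy–Schwarz inequality gives $\mathbb E\{\omega(X)(R\wedge1)\}\le C/s$.

Next, $e^{-q(x)}=\mathbb Ee^{\mathrm itx'Z}$ for $Z\sim\mathcal N(0,\boldsymbol\Gamma/2)$, and $\tilde X$ has a positive characteristic function. Hence $\mathbb Ee^{-q(x-\tilde X)}\le\mathbb Ee^{-q(\tilde X)}$ for every $x$. Conditioning on $X$, we get $\mathbb E\{\omega(X)e^{-q(X-\tilde X)}\}\le C\,\mathbb Ee^{-q(X)}$. Together with (S.13), this proves (S.11).

*Step 3: two applications of (S.11).* On the event in the lemma, $\nu_I\ge\nu$ and $\nu_J/2\ge2\nu$. Let $\Pi,\tilde\Pi$ be copies of $\Pi_\nu$ and let $Z_1,Z_2$ be $\mathcal N(0,\boldsymbol\Gamma/4)$, all independent. By monotonicity and (S.11),
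$$g_t\le g_t(\nu,2\nu)=\mathbb Ee^{-Y_\nu(\Pi-\tilde\Pi)}\le C\,\mathbb Ee^{-q(\Pi)}+C/s .$$
Applying (S.11) again,
$$\mathbb Ee^{-q(\Pi)}=\mathbb Ee^{\mathrm it\Pi'(Z_1-Z_2)}=\mathbb Ee^{-Y_\nu(Z_1-Z_2)}\le C\,\mathbb Ee^{-q(Z_1)}+C/s,$$
and $\mathbb Ee^{-q(Z_1)}=\det(\mathbf I_T+t^2\boldsymbol\Gamma^2/8)^{-1/2}$.

If $\theta=1$, this is the claimed bound. If $\theta<1$, then $\theta t\lambda_3=s^{-1/6}/t\ge s^{1/3}$. The three leading eigenvalues then give $\det(\mathbf I_T+t^2\boldsymbol\Gamma^2/8)^{-1/2}\le C/s$, so $g_t\le C/s$. $\square$
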